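# Membership leakage of compressed models in high dimensions: A two-dimensional Gaussian limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trained models are often pruned, quantized, perturbed or placed behind a query interface before anyone sees them. How much do these operations protect against the best membership inference attack? We answer this question exactly for ridge-regularized empirical risk minimization with a smooth convex loss, in the proportional regime $p\asymp n$ and after a vanishing Gaussian dither. The features need only satisfy a Poincaré inequality, and the labels may depend on them arbitrarily. For all the operations above, we identify the asymptotically optimal attack. Its whole trade-off curve is that of an explicit two-dimensional Gaussian experiment, in which the operation enters only through a $2\times2$ matrix of posterior variances. For isotropic features one number suffices: the fraction of the sampling variance of the weights that can be recovered from the release. The reduction extends to smooth strongly convex penalties and to every release whose posterior is self-averaging.

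## 1 Introduction and theoretical contributions

**Overview and practice:** A membership inference attack decides whether a given record was used in training (Homer et al., 2008; Shokri et al., 2017). Compression is often proposed as a defense, but the evidence is mixed. Wang et al. (2021) report that pruning weakens attacks, while Yuan and Zhang (2022) report that it can strengthen them. Experiments with particular attacks cannot certify a defense. That requires the likelihood ratio of the released object.

**Attacks in theory:** Optimal attacks are well understood for empirical means (Sankararaman et al., 2009; Azize and Basu, 2025) and for averaged gradients (Leemann et al., 2023). Dwork et al. (2015) allow arbitrary small distortions of a mean and obtain rates, but not exact curves. For trained weights, Sablayrolles et al. (2019) assume a Gibbs law, and Suri et al. (2024) assume a stationary law for SGD on a quadratic loss. Neither describes a minimizer whose randomness comes from the other training records.

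**Theoretical contributions of this paper:** We prove three results.

- **Full weights:** Theorem 1 computes the likelihood ratio of the entire weight vector, for general smooth penalties, dependent non-Gaussian features and arbitrary labels.
- **Processed weights:** Theorem 2, the main result, reduces every self-averaging release to a two-dimensional Gaussian experiment.
- **Standard defenses:** Theorem 3 verifies self-averaging under a ridge penalty for pruning, quantization, log-concave noise, and adaptive score or label queries. It also computes the parameters of the limit.

**Comparing with Tan et al. (2023):** This is the closest work. It finds the optimal attack on ridge logistic regression with Gaussian features, for an attacker who sees only the prediction at the target. Dorseuil et al. (2026) treat black-box attacks on linear regression. We bound the power of every attack on a release that may contain order $p$ numbers.

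**Comparing with Gaussian approximations of minimizers:** Louart (2026) and Zhang et al. (2026) prove Gaussian approximations for projections of the minimizer under Poincaré assumptions. Our constants $\tau,s,a$ correspond to calibration parameters of the latter paper. Limits for projections do not control a test that inspects all the weights.

**Earlier techniques used here:** Leave-one-out expansions for $p\asymp n$ go back to El Karoui (2018). Zou et al. (2025) bound the error of one Newton step for Gaussian features. Pandey et al. (2025) show that vanishing Gaussian noise masks this error, because Gaussian trade-off functions are dimension-free. Our dither has a similar role. We also use the two-replica argument of Diaconis and Freedman (1984) and the iterated Poincaré inequality of Kothari and Steinhardt (2017).

## 2 The membership inference problem: training and release

**Training:** Let $z_i=(x_i,y_i)$, $i=0,\dots,n$, be i.i.d. with $x_i\in\mathbb R^p$. The target is $z_0$. For $t\in[0,1]$, define
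$$L(\beta)=R(\beta)+\sum_{i=1}^n\ell(y_i,x_i^\top\beta),\qquad \beta_t=\arg\min_\beta\{L(\beta)+t\,\ell(y_0,x_0^\top\beta)\}.$$
Thus $\hat\beta:=\beta_0$ is trained without the target, and $\beta_1$ is trained with it.

**Release:** A release is a Markov kernel $\mathcal K$ from $\mathbb R^p$ to a standard Borel space. Under hypothesis $b\in\{0,1\}$, the attacker receives $z_0$ and
$$M\sim\mathcal K(\,\cdot\mid\beta_b+\sigma Z),\qquad Z\sim N(0,I_p),\qquad n^{-1/20}\le\sigma\to0 .$$
Let $P_b$ be the law of $(z_0,M)$. The attacker knows the data distribution, $\ell$, $R$ and $\mathcal K$, but not $z_1,\dots,z_n$. Expectations involving $M$ refer to $b=0$.

**The role of the dither:** The term $\sigma Z$ moves a prediction by $O_P(\sigma)$, so it has no asymptotic cost in accuracy. It cannot be omitted when labels are arbitrary. Take $\ell=-yu$, $R=\|\beta\|^2/2$ and Gaussian $x$. Choose $y\in[1,2]$ so that the first coordinate of $yx$ lies in a rationally independent set, with atoms of mass $o(1/n)$. Then one exact weight reveals membership.

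## 3 Formal definitions of leakage and of the limit experiment

### 3.1 Leakage through hypothesis testing

Following Dong et al. (2022), we measure leakage by the trade-off function
$$T(P_0,P_1)(\alpha)=\inf\{1-\mathbb E_{P_1}\varphi:\ \mathbb E_{P_0}\varphi\le\alpha,\ 0\le\varphi\le1\}.$$
When $P_1\ll P_0$, the Neyman–Pearson lemma gives
$$T(P_0,P_1)(\alpha)=\sup_{r\ge0}\{\mathbb E_{P_0}\min(dP_1/dP_0,r)-r\alpha\}.\tag{1}$$

### 3.2 Self-averaging and regular releases

**Calibration constants:** Primes denote derivatives in the second argument. Put $\psi=-\ell'$, $H=\nabla^2L(\hat\beta)$, $\bar\beta=\mathbb E\hat\beta$, and
$$\tau=\tfrac1p\mathbb E\operatorname{tr}H^{-1},\qquad v=\tfrac1p\mathbb E\|\hat\beta-\bar\beta\|^2 .$$
Let $\Psi(y,\omega)$ be the unique solution $c$ of $c=\psi(y,\omega+\tau c)$. Define
$$s^2=\tfrac np\mathbb E\,\Psi(y_0,x_0^\top\hat\beta)^2,\qquad a=-\tfrac np\mathbb E\,\Psi'(y_0,x_0^\top\hat\beta),$$
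$$g(\beta)=\nabla R(\beta)+a\beta-\mathbb E[\nabla R(\hat\beta)+a\hat\beta].$$
Finally, let
$$\Theta=[\hat\beta,\ g(\hat\beta)]\in\mathbb R^{p\times2},\quad \bar\Theta=\mathbb E[\Theta\mid M],\quad \Delta=\Theta-\bar\Theta,\quad V(M)=\tfrac1p\mathbb E[\Delta^\top\Delta\mid M].$$

**Definition 1.** A release is *self-averaging* if $\Delta^\top\Delta/p-V(M)\to0$ and $\Delta^\top\Delta'/p\to0$ in probability. Here $\Delta'$ is a conditionally independent copy of $\Delta$ given $M$.

**Definition 2.** Suppose $R(\beta)=\frac12\beta^\top Q\beta$. Put
$$J_*=(Q+aI)^{-1},\qquad \Omega=s^2J_*^2+\sigma^2I,\qquad \gamma=N(\bar\beta,\Omega).$$
Let $\gamma_M$ be the posterior of the input of $\mathcal K$ under the prior $\gamma$. The release is *regular* if, for a constant $C$, almost surely $W_2^2(\nu,\gamma_M)\le C\,\mathrm{KL}(\nu\|\gamma_M)$ for all $\nu$.

**Examples:** This inequality holds for strongly log-concave laws on affine subspaces (Otto and Villani, 2000). It therefore holds when $\gamma_M$ is $\gamma$ multiplied by a log-concave function or restricted to a convex set. So the following releases are regular, in any coordinate system:

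- scalar quantization and nearest-codeword vector quantization;
- magnitude pruning;
- additive Gaussian, Laplace or other log-concave noise;
- adaptive queries, chosen without reference to the target, that return scores or their signs.

### 3.3 The limit experiment

Under the assumptions below, $\tau,s,v$ are bounded and $V(M)$ is tight. Pass to any subsequence on which $\tau,s,v$ converge and $V(M)$ converges in law to some $V$. Using the limiting values, put
$$V_0=\begin{pmatrix}v&\tau s^2\\ \tau s^2&s^2\end{pmatrix}.$$
We show in Appendix D that $0\preceq V\preceq V_0$.

**Definition 3.** The experiment $\mathcal E$ has three steps.

1. Independently draw a record $z=(x,y)$, the matrix $V$, and $\xi\sim N(0,V_0)$. Put $\omega=x^\top\bar\beta$.
2. If $b=1$, replace $\xi$ by $\xi+\Psi(y,\omega+\xi_1)(\tau,1)^\top$.
3. Reveal $z$, $V$ and $S\sim N(V_1V_0^+\xi,\ V_1-V_1V_0^+V_1)$, where $V_1=V_0-V$ and $V_0^+$ is the pseudoinverse.

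**Intuition:** Under $b=0$ and given $V$, the vectors $S\sim N(0,V_0-V)$ and $\xi-S\sim N(0,V)$ are independent. The other training records supply the noise $\xi$, the target shifts it, and the release hides a part with covariance $V$.

## 4 Optimal attacks on released models: theoretical guarantees

### 4.1 Technical assumptions on the loss and the data

Fix a constant $K$ with $K^{-1}\le n/p\le K$. Brackets after a derivative denote contraction with a vector or matrix.

**(A1) Loss:** $\ell(y,\cdot)$ is convex and $C^5$. Its derivatives of orders two to five are bounded by $K$.

**(A2) Penalty:** $R$ is $C^4$, $K^{-1}I\preceq\nabla^2R\preceq KI$ and $\|\nabla R(0)\|\le K\sqrt p$. Also, $\|\nabla^3R[u]\|_F\le K\|u\|$ and $\|\nabla^4R[A]\|_F\le K\|A\|_F$.

**(B1) Features:** $\mathbb Exx^\top=I/p$, and $\operatorname{Var}f(x)\le\frac Kp\mathbb E\|\nabla f(x)\|^2$ for smooth $f$.

**(B2) Labels:** Each moment of $\psi(y,0)$ is bounded uniformly in $n$, and $s\ge1/K$.

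**Scope of the assumptions:** Features with a well-conditioned second moment $\Sigma/p$ can be whitened, which turns ridge into $Q=\lambda\Sigma^{-1}$. Condition (B1) then covers strongly log-concave features and Lipschitz images of Gaussian vectors. The bound on $s$ is automatic for logistic loss. For squared loss, it holds if the risk of the best linear predictor is bounded below.

### 4.2 Theoretical guarantees: the optimal attack and its trade-off curve

All results assume (A1)–(B2). Define
$$\Lambda(y,u,w)=\bigl(1+\tau\ell''(y,u)\bigr)\exp\Bigl(\frac{\psi(y,u)w}{s^2}-\frac{\psi(y,u)^2}{2s^2}\Bigr).$$
Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$. For $A\ge1$, put
$$\chi_A=1\{|\psi(y,0)|\le A\}\,\chi(u/A)\chi(w/A),\qquad \Lambda_A=\chi_A\Lambda .$$
For $\mu\in\mathbb R^2$, let $\bar\Lambda_A(y,\mu;V)=\mathbb E\Lambda_A(y,\mu+N(0,V))$. The constant $C$ below does not depend on $A$.

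**Theorem 1 (full weights).** If $\mathcal K$ is the identity, then
$$\limsup_n\ \mathbb E\Bigl|\frac{dP_1}{dP_0}-\Lambda_A\bigl(y_0,x_0^\top M,x_0^\top g(M)\bigr)\Bigr|\le\frac CA .$$

**Theorem 2 (processed weights).** For every self-averaging release,
$$\limsup_n\ \mathbb E\Bigl|\frac{dP_1}{dP_0}-\bar\Lambda_A\bigl(y_0,\bar\Theta^\top x_0;V(M)\bigr)\Bigr|\le\frac CA .\tag{2}$$
Moreover, $\sup_\alpha|T(P_0,P_1)(\alpha)-T_{\mathcal E}(\alpha)|\to0$, where $T_{\mathcal E}$ is the trade-off function of $\mathcal E$.

**Theorem 3 (standard defenses).** If $R=\frac12\beta^\top Q\beta$, every regular release is self-averaging. Let $\mu_M$ and $\Sigma_M$ be the mean and covariance of $\gamma_M$. Then $\bar\Theta$ may be replaced in (2) by $[\mu_M,g(\mu_M)]$, and
$$V(M)=\frac1p\begin{pmatrix}\operatorname{tr}\Sigma_M&\operatorname{tr}J_*^{-1}\Sigma_M\\ \operatorname{tr}J_*^{-1}\Sigma_M&\operatorname{tr}J_*^{-2}\Sigma_M\end{pmatrix}+o_P(1).$$

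**The resulting attack:** Reconstruct the weights by their posterior mean under $\gamma$. Take two inner products with the target, and threshold $\bar\Lambda_A$, with $A\to\infty$ slowly. No attack is asymptotically better at any fixed false-positive rate.

## 5 Examples illustrating the theoretical contributions

**Corollary 4 (isotropic features).** Let $R=\lambda\|\beta\|^2/2$, so that $\Omega=v_nI$ for a scalar $v_n$. Consider a regular release for which $1-\operatorname{tr}\Sigma_M/(pv_n)$ tends in probability to a constant $\rho$. Then $\mathcal E$ is equivalent to observing $z$ and
$$\sqrt\rho\,\Bigl(G+\frac bs\Psi(y,\omega+\tau sG)\Bigr)+\sqrt{1-\rho}\;G',$$
with $G,G'$ independent standard normals.

Write $t_j=\bar\beta_j/\sqrt{v_n}$, and let $\phi,\Phi$ be the standard normal density and distribution function. Up to $o(1)$, the values of $\rho$ are:

| Release | $\rho$ |
|---|---|
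| Gaussian noise of variance $\nu^2$ per weight | $v_n/(v_n+\nu^2)$ |
| $k$ linearly independent score queries | $k/p$ |
| Signs of the weights | $\frac1p\sum_j\phi(t_j)^2/(\Phi(t_j)\Phi(-t_j))$ |
| Pruning weights of magnitude at most $\theta\sqrt{v_n}$ | $1-\frac1p\sum_j\mathbb P(E_j)\operatorname{Var}(G\mid E_j)$, where $E_j=\{-\theta\le t_j+G\le\theta\}$ |

**Equivalence of defenses:** Any such release with $\rho>0$ has the same limiting curve as Gaussian noise of variance $v(1-\rho)/\rho$. For the linear loss $-yu$ with $y=\pm1$, this is the Gaussian trade-off curve with parameter $\sqrt{\rho p/n}$.

**Pruning versus quantization:** Suppose all but $o(p)$ of the $t_j$ are $o(1)$. Keeping only signs gives $\rho=2/\pi$. Pruning half of the weights leaves $\rho\approx0.93$, and pruning 90% leaves $\rho\approx0.44$. Pruning protects little because it retains the largest sampling fluctuations.

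## 6 Conclusion

The leakage of a self-averaging release is governed by two posterior means and a $2\times2$ posterior covariance. For ridge-regularized models this determines the protection given by pruning, quantization, noise and restricted queries. For non-quadratic penalties, self-averaging remains a hypothesis. Nonsmooth objectives, and defenses that reuse the training data, are not covered.

## Appendix A: Preliminaries

**Notation:** Write $\xi\prec\delta$, or $\xi=O_\prec(\delta)$, if $\|\xi\|_{L^q}\le C_{q,\epsilon}n^\epsilon\delta$ for all $q\ge1$ and $\epsilon>0$. Such bounds multiply and are preserved by conditional expectation. Let $X$ have rows $x_1,\dots,x_n$. For $F:\mathbb R^p\to\mathbb R$, put
$$[F]=\sup\|\nabla F\|+\sup\|\nabla^2F\|_F+\sup_{\beta,\,\|u\|=1}\|\nabla^3F(\beta)[u]\|_F .$$
From now on $\Phi$ denotes a generic smooth function.

**Lemma 5 (standard facts).** Let $q\ge2$.

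(a) For smooth vector-valued $f$, $\|f(x)-\mathbb Ef(x)\|_{L^q}\le C_qp^{-1/2}\bigl\|\|\nabla f(x)\|_F\bigr\|_{L^q}$.

(b) For fixed $A$, $\|Ax\|_{L^q}\le C_q\|A\|_F/\sqrt p$ and $\|x^\top Ax-\operatorname{tr}A/p\|_{L^q}\le C_q\|A\|_F/p$.

(c) For scalar $h=h(z)$, $\|\mathbb E[hx]\|\le\|h\|_{L^2}/\sqrt p$ and $\|\mathbb E[(h-\mathbb Eh)xx^\top]\|_F\le C\|h\|_{L^2}/p$.

(d) $\|X\|\prec1$ and $\|\hat\beta\|_{L^q}\le C_q\sqrt p$.

(e) If a symmetric vector-valued statistic $Y$ of $z_1,\dots,z_n$ is within $O_\prec(\delta)$ of a function of $z_2,\dots,z_n$, then $Y-\mathbb EY\prec\sqrt n\,\delta$.

*Proof.* Part (a) follows by applying (B1) to coordinates and then to powers of $\|f-\mathbb Ef\|$. Part (b) follows from (a) and $\|\mathbb Ex\|\le p^{-1/2}$. Part (c) follows by duality. The bound on $X$ is the matrix Rosenthal inequality for $\sum_ix_ix_i^\top$. Next, $\|\hat\beta\|\le K\|\nabla R(0)-\sum_i\psi(y_i,0)x_i\|$, and the sum has mean and fluctuations of order $\sqrt p$. Part (e) is Burkholder's inequality for the Doob martingale. ∎

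**Lemma 6 (smooth functions along a fresh direction).** The following bounds hold uniformly over $|t|\le t_*$, for any random $t_*\prec1$, which may depend on $x$.

(i) If $\|\nabla\Phi(u)\|\le1+\|u\|$ and $\|\nabla^2\Phi\|_F\le1$, then $x^\top\nabla\Phi(tx)\prec p^{-1/2}$.

(ii) If $\mathcal G=\nabla\Phi$ and $\|\nabla^3\Phi[u]\|_F\le\|u\|$, then
$$\mathcal G(tx)-\mathcal G(0)-t\nabla\mathcal G(0)x\prec p^{-1/2},\qquad(\nabla\mathcal G(tx)-\nabla\mathcal G(0))x\prec p^{-1/4}.$$

(iii) If $[\Phi]\le1$, then $\nabla\Phi(tx)-\nabla\Phi(0)\prec p^{-1/2}$ and
$$x^\top\nabla\Phi(tx)=\alpha(t)+x^\top\nabla\Phi(0)+O_\prec(p^{-3/4}).$$
Here $\alpha$ is deterministic, $\alpha(0)=0$, and $|\alpha'(t)|\le C(1+|t|)^Cp^{-1/4}$.

*Proof.* First fix $t$. All constants will be polynomial in $|t|$.

(i) By Lemma 5(a), $\nabla\Phi(tx)$ is within order $p^{-1/2}$ of its mean. Apply Lemma 5(b) to that fixed vector.

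(ii) Put $\Upsilon(u)=\mathcal G(u)-\mathcal G(0)-\nabla\mathcal G(0)u$. Since $\|\nabla\Upsilon(u)\|_F\le\|u\|$, the vector $\Upsilon(tx)$ is within order $p^{-1/2}$ of its mean. For each unit vector $e$, the function $e^\top\Upsilon$ satisfies the hypotheses of (i), by symmetry of $\nabla^3\Phi$. Integrating (i) in $t$ bounds $e^\top\mathbb E\Upsilon(tx)$ by order $p^{-1/2}$, uniformly in $e$. This proves the first claim. The second derivative of $t\mapsto\Upsilon(tx)$ has norm at most $\|x\|^2$. A difference quotient with step $p^{-1/4}$ therefore proves the second claim.

(iii) Lemma 5(b) gives $\nabla^2\Phi(0)x\prec p^{-1/2}$. Hence (ii) gives the first claim and $\nabla^2\Phi(tx)x\prec p^{-1/4}$. The function $x\mapsto x^\top(\nabla\Phi(tx)-\nabla\Phi(0))$ thus has gradient of order $p^{-1/4}$. Let $\alpha(t)$ be its mean, apply Lemma 5(a), and note that $\alpha'(t)=\mathbb E\,x^\top\nabla^2\Phi(tx)x$.

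Each error is locally Lipschitz in $t$, with constant polynomial in $|t|$ and $\|x\|$. Divide it by a large power of $1+|t|$ and sum $q$-th moments over $t\in n^{-1}\mathbb Z$. This costs a factor $(Cn)^{1/q}$ and proves uniformity. ∎

**Leave-one-out notation:** Let $\mathcal F$ be generated by $z_2,\dots,z_n$. A superscript $-$ means that $z_1$ is removed, with $\tau,s,a,g$ unchanged. Let $B=(\nabla L)^{-1}$, the gradient of the convex conjugate of $L$. Put
$$c=\psi(y_1,x_1^\top\hat\beta),\quad \ell_1''=\ell''(y_1,x_1^\top\hat\beta),\quad q_1=x_1^\top\nabla B^-(cx_1)x_1,\quad d_1=\frac{\ell_1''}{1+\ell_1''q_1},$$
$$\omega_1=x_1^\top\hat\beta^-,\qquad \Psi_1=\Psi(y_1,\omega_1),\qquad D_1=-\Psi'(y_1,\omega_1).$$
For the target, put $U(\beta)=x_0^\top\beta$, $W(\beta)=x_0^\top g(\beta)$ and $c_t=t\psi(y_0,U(\beta_t))$. Let $H_t$ be the Hessian at $\beta_t$ of the objective defining $\beta_t$.

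**Lemma 7 (one more record).**

(a) Each column of $\Theta-\Theta^-$ equals $cAx_1+O_\prec(p^{-1/2})$, for an $\mathcal F$-measurable matrix with $\|A\|\le C$.

(b) We have $c=\Psi_1+O_\prec(p^{-1/2})$ and $d_1=D_1+O_\prec(p^{-1/4})$. Moreover,
$$\tfrac np\mathbb E[\Psi_1^2\mid\mathcal F]=s^2+O_\prec(p^{-1/2}),\qquad\tfrac np\mathbb E[D_1\mid\mathcal F]=a+O_\prec(p^{-1/2}).$$

(c) Uniformly in $t\in[0,1]$, we have $x_1^\top(\beta_t-\hat\beta)\prec p^{-1/2}$, and the following quantities tend to zero in $L^1$:
$$x_0^\top H_t^{-1}x_0-\frac{\tau}{1+t\tau\ell''(y_0,U(\beta_t))},\qquad x_0^\top\nabla g(\hat\beta)H^{-1}x_0-1,\qquad W(\beta_t)-W(\hat\beta)-c_t .$$

(d) For fixed $u$, we have $u^\top(\Theta-\mathbb E\Theta)\prec\|u\|$, uniformly in $u$. The matrix $(\Theta-\mathbb E\Theta)^\top(\Theta-\mathbb E\Theta)/p$ is within $O_\prec(p^{-1/2})$ of its mean.

*Proof.* **Step 1: smoothness.** The assumptions give
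$$\|\nabla^3L[u]\|_F\le K(1+\|X\|^3)\|u\|,\qquad\|\nabla^4L[A]\|_F\le K(1+\|X\|^4)\|A\|_F .$$
With $J=\nabla B$, we have $\|J\|\le K$ and
$$\partial_uJ=-J\,\nabla^3L[Ju]\,J,\qquad\nabla^2(F\circ B)=J\bigl(\nabla^2F-\nabla^3L[J\nabla F]\bigr)J .$$
One more differentiation gives $[F\circ B]\le C(1+\|X\|)^C[F]$.

The gradient of $\operatorname{tr}J$ has norm $O_\prec(\sqrt p)$, uniformly. Its Hessian is the sum of $-J\nabla^4L[J^2]J$, of $-\partial_hJ$ with $h=\nabla^3L[J^2]$, and of a matrix with operator norm $O_\prec(1)$. Each has Frobenius norm $O_\prec(\sqrt p)$.

All these bounds also hold with $z_1$ removed or $z_0$ added. We apply Lemma 6 conditionally on the other records.

**Step 2: part (a).** Stationarity gives $\hat\beta=B^-(cx_1)$. Monotonicity of $B^-$ and of $\psi$ gives $|c|\le|\psi(y_1,\omega_1)|\prec1$. Put $J_0=\nabla B^-(0)$. Apply Lemma 6(ii) to $B^-$ and to the gradient map $u\mapsto J_0g(\hat\beta^-+J_0u)$. Since $g$ is Lipschitz and $\|J_0^{-1}\|\prec1$, this proves (a) with $A=J_0$ and $A=\nabla g(\hat\beta^-)J_0$.

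**Step 3: part (b).** Lemma 6(i) gives $\operatorname{tr}\nabla B^-(cx_1)-\operatorname{tr}J_0\prec1$. The rank-one update from $\nabla B^-(cx_1)$ to $H^{-1}$ changes the trace by at most $K$. By Lemma 5(e), both $\operatorname{tr}H^{-1}/p$ and $\operatorname{tr}J_0/p$ equal $\tau+O_\prec(p^{-1/2})$. Lemmas 5(b) and 6(ii) then give
$$x_1^\top\hat\beta=\omega_1+\tau c+O_\prec(p^{-1/2}),\qquad q_1=\tau+O_\prec(p^{-1/4}).$$
The claims for $c$ and $d_1$ follow, because $-\Psi'=\ell''/(1+\tau\ell'')$ evaluated at $\omega+\tau\Psi$.

For $h\in\{\Psi^2,\Psi'\}$, put $\bar h(\beta)=\mathbb E\,h(y,x^\top\beta)$. With $\kappa=C(1+\|\beta\|/\sqrt p)$, we have $\|\nabla\bar h\|\le\kappa/\sqrt p$ and $\|\nabla^2\bar h\|\le\kappa/p$. Part (a) gives $\bar h(\hat\beta)-\bar h(\hat\beta^-)\prec1/p$. Lemma 5(e) completes (b).

**Step 4: part (c).** Since $\beta_t=B(c_tx_0)$, the expansions of Steps 2 and 3 apply to $z_0$. They give the bound on $x_1^\top(\beta_t-\hat\beta)$. With the Sherman–Morrison formula, they give the first limit. They also reduce the third limit to the second.

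For the second limit, use Lemma 5(b) and the identity
$$\tfrac1p\operatorname{tr}\bigl(\nabla g(\hat\beta)H^{-1}\bigr)=1+\tfrac ap\operatorname{tr}H^{-1}-\tfrac1p\sum_jd_jq_j .$$
By (b), it suffices to show that the average of $\zeta_j=D_j-\mathbb E[D_j\mid(z_i)_{i\ne j}]$ tends to zero in $L^2$. Deleting $z_2$ moves $\hat\beta^-$ by $O_\prec(1)$, independently of $x_1$, so it changes $\zeta_1$ by $O_\prec(p^{-1/2})$. The modified variable does not depend on $z_2$ and is uncorrelated with $\zeta_2$. Hence $\mathbb E\zeta_1\zeta_2\to0$, as required.

**Step 5: part (d).** By (a), $u^\top(\Theta-\Theta^-)\prec p^{-1/2}$ for $\mathcal F$-measurable unit vectors $u$. Use this for fixed $u$, and for the normalized columns of $\Theta^--\mathbb E\Theta$. Then apply Lemma 5(e). ∎

## Appendix B: The other records act as Gaussian noise

**Lemma 8.** Let $F=F(z_0,\cdot)$ satisfy $[F]+|F(\hat\beta)|\prec N$. Uniformly in $t\in[0,1]$,
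$$\mathbb E[W(\hat\beta)F(\beta_t)]=s^2\,\mathbb E[x_0^\top H_t^{-1}\nabla F(\beta_t)]+O_\prec(Np^{-1/4}).\tag{3}$$
If $R=\frac12\beta^\top Q\beta$ and $t=0$, then $H^{-1}$ may be replaced by $J_*$ in (3).

*Proof.* **Step 1: writing $g$ as a sum.** Put $m(\beta)=\mathbb E[\Psi(y,x^\top\beta)x]$, which is $K/p$-Lipschitz. Define
$$\Gamma=\nabla R(\hat\beta)-nm(\hat\beta)=\sum_j\bigl(\psi(y_j,x_j^\top\hat\beta)x_j-m(\hat\beta)\bigr),\qquad e=n\,\mathbb E[cx_1-m(\hat\beta)\mid\mathcal F].$$
Lemmas 5(c) and 7(b) give $e\prec1$. Hence $\mathbb E\Gamma=\mathbb Ee\prec1$.

Let $\Xi=a\hat\beta+nm(\hat\beta)$. The same two lemmas give
$$aI+n\nabla m(\hat\beta^-)=O_\prec(p^{-1/2})\,I+A,\qquad\|A\|_F\le C,$$
with $A$ measurable with respect to $\mathcal F$. Also, $n\nabla m$ is $Cp^{-1/2}$-Lipschitz in operator norm. Lemmas 7(a) and 5(b) therefore give $\Xi-\Xi^-\prec p^{-1/2}$, so $\Xi-\mathbb E\Xi\prec1$.

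Since $g(\hat\beta)=\Gamma+\Xi-\mathbb E[\Gamma+\Xi]$ and $x_0$ is independent of the training set,
$$W(\hat\beta)=x_0^\top\Gamma+O_\prec(p^{-1/2}).\tag{4}$$

**Step 2: dependence on one record.** Let $B_t^-$ be the inverse gradient of $L^-+t\ell(y_0,x_0^\top\cdot)$, and put $\Phi=F\circ B_t^-$. This function does not depend on $z_1$, and $[\Phi]\prec N$.

We have $F(\beta_t)=\Phi(c'x_1)$, where $c'=\psi(y_1,x_1^\top\beta_t)=c+O_\prec(p^{-1/2})$. By Lemma 6(i), replacing $c'$ by $c$ costs $O_\prec(N/p)$. Thus $Y:=F(\beta_t)-\Phi(0)$ satisfies
$$Y\prec Np^{-1/2},\qquad Y=\int_0^c\alpha(r)\,dr+c\,x_1^\top\nabla\Phi(0)+O_\prec(Np^{-3/4}),\tag{5}$$
where $\alpha$ comes from Lemma 6(iii).

The chain rule gives
$$\nabla\Phi(c'x_1)-H_t^{-1}\nabla F(\beta_t)=\ell''(y_1,x_1^\top\beta_t)\,H_t^{-1}x_1\;x_1^\top\nabla\Phi(c'x_1).$$
By Lemma 6(i) and (iii),
$$\nabla\Phi(0)=H_t^{-1}\nabla F(\beta_t)+O_\prec(Np^{-1/2}).\tag{6}$$

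**Step 3: an averaging identity.** Let $u=Ax_0$ for a fixed $A$ of bounded operator norm. Let $h,k\prec1$ be functions of $z_1,\dots,z_n$. Let $\varphi$ be either $\alpha$ or $r\mapsto\int_0^r\alpha$. We claim that
$$n\,\mathbb E\Bigl[h\,u^\top x_1\bigl(\varphi(c)+k\,x_1^\top\nabla\Phi(0)+O_\prec(Np^{-3/4})\bigr)\Bigr]=\mathbb E\Bigl[\tfrac np\mathbb E[hk\mid\mathcal F]\,u^\top\nabla\Phi(0)\Bigr]+O_\prec(Np^{-1/4}).\tag{7}$$

The remainder on the left contributes $O_\prec(Np^{-1/4})$, since $u^\top x_1\prec p^{-1/2}$.

For the first term, write $\varphi(c)=\int\varphi'(r)I_r\,dr$, where $I_r$ is the signed indicator that $r$ lies between $0$ and $c$. Put $e_r=\mathbb E[hI_rx_1\mid\mathcal F]$. Lemma 5(c) gives $e_r\prec p^{-1/2}(1+|r|)^{-j}$ for every fixed $j$. Since $x_0$ is independent of $e_r$, we get $u^\top e_r\prec p^{-1}(1+|r|)^{-j}$. The function $\varphi$ depends only on $z_0$ and $\mathcal F$. So this term equals $n\int\mathbb E[\varphi'(r)u^\top e_r]\,dr\prec Np^{-1/4}$.

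For the second term, Lemma 5(c) gives $n\mathbb E[hkx_1x_1^\top\mid\mathcal F]=\frac np\mathbb E[hk\mid\mathcal F]I+A'$ with $\|A'\|_F\prec1$. Then $A'u\prec p^{-1/2}$, which proves (7).

**Step 4: conclusion.** By exchangeability,
$$\mathbb E[x_0^\top\Gamma\,F(\beta_t)]=\mathbb E[x_0^\top e\,\Phi(0)]-\mathbb E[n\,x_0^\top m(\hat\beta)\,Y]+n\,\mathbb E[c\,x_0^\top x_1\,Y].$$
The first two terms are $O_\prec(Np^{-1/2})$, because $x_0^\top e\prec p^{-1/2}$ and $n\,x_0^\top m(\hat\beta)\prec1$. For the third, use (5) and (7) with $h=k=c$. Lemma 7(b), (4) and (6) then give (3).

In the quadratic case, $H^{-1}-J_*=H^{-1}(aI-\sum_j\ell_j''x_jx_j^\top)J_*$. Put $u=J_*x_0$. Exchangeability and the Sherman–Morrison formula give
$$\mathbb E\Bigl[\nabla F(\hat\beta)^\top H^{-1}\sum_j\ell_j''x_jx_j^\top u\Bigr]=n\,\mathbb E[d_1\,u^\top x_1\;x_1^\top\nabla\Phi(cx_1)].$$
Apply Lemma 6(iii) and (7) with $h=d_1$ and $k=1$. By Lemma 7(b) and (6), the right side is $a\,\mathbb E[u^\top H^{-1}\nabla F(\hat\beta)]+O_\prec(Np^{-1/4})$. This cancels the contribution of $aI$. ∎

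## Appendix C: Proof of Theorem 1

Fix $A$ and a measurable $f(z_0,\beta)$ with $|f|\le1$. Put $f_\sigma(\beta)=\mathbb E_Zf(z_0,\beta+\sigma Z)$. Bessel's inequality for Hermite polynomials bounds the Frobenius norm of $\nabla^kf_\sigma$ by $\sqrt{k!}\,\sigma^{-k}$. Thus $[f_\sigma]\le C\sigma^{-3}$ in every dimension.

Evaluate the following functions at $(y_0,U(\beta),W(\beta))$:
$$\Lambda^{(t)}=(1+t\tau\ell'')\exp\Bigl(\frac{t\psi W}{s^2}-\frac{t^2\psi^2}{2s^2}\Bigr),\qquad F_t=f_\sigma\,\frac{\Lambda_A}{\Lambda^{(t)}} .$$
Both $F_t$ and $\psi F_t$ are bounded by a constant depending on $A$. By (A1) and (A2), $[\psi F_t]\prec\sigma^{-3}$.

We have $d\beta_t/dt=\psi H_t^{-1}x_0$ and $\nabla(\psi F_t)=\psi\nabla F_t-\ell''F_tx_0$. With all functions evaluated at $\beta_t$,
$$\frac d{dt}\mathbb EF_t(\beta_t)=\mathbb E\bigl[x_0^\top H_t^{-1}\nabla(\psi F_t)\bigr]+\mathbb E\Bigl[F_t\Bigl(\ell''x_0^\top H_t^{-1}x_0-\frac{\tau\ell''}{1+t\tau\ell''}-\frac{\psi\,(W-t\psi)}{s^2}\Bigr)\Bigr].$$
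By Lemma 8, the first term is $s^{-2}\mathbb E[W(\hat\beta)\psi F_t]+o(1)$. By Lemma 7(c), the whole expression is therefore $o(1)$, uniformly in $t$ and $f$. Integrating over $[0,1]$ gives
$$\mathbb E[(f_\sigma\chi_A)(\beta_1)]=\mathbb E[(f_\sigma\Lambda_A)(\hat\beta)]+o(1).$$

Since $\|\beta_1-\hat\beta\|\le K|\psi(y_0,U(\hat\beta))|\,\|x_0\|$, the variables $U(\beta_1)$ and $W(\beta_1)$ are bounded in $L^1$. Removing $\chi_A$ on the left thus costs at most $C/A$.

On the right, $\Lambda_A$ is Lipschitz in $(u,w)$. Replacing $\hat\beta$ by $\hat\beta+\sigma Z$ moves $(U,W)$ by $O(\sigma)$ in $L^2$, because $x_0$ is independent of both vectors. Taking the supremum over $f$ proves the theorem. ∎

**Remark on sample sizes:** If $f$ does not depend on $z_0$, Lemma 6(i) gives $f_\sigma(\beta_1)-f_\sigma(\hat\beta)\prec\sigma^{-3}p^{-1/2}$. So the dithered weights trained on $n$ and on $n+1$ records are $o(1)$ apart in total variation. The limiting curves are the same if both hypotheses use $n+1$ records.

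## Appendix D: Proof of Theorem 2

Call a random vector $\theta$ *delocalized* if $\mathbb E\|\theta\|^2\le Cp$ and $u^\top\theta\prec1$ uniformly over fixed unit vectors $u$. This property is preserved by linear combinations and conditional expectations. By Lemma 7(d), it holds for the columns of $\Theta-\mathbb E\Theta$, of $\bar\Theta-\mathbb E\Theta$ and of $\Delta$.

**Lemma 9.** Let $\theta$ be delocalized, let $|h|\le1$, and let $\mathcal H$ be a sigma-field, all jointly independent of $x$. Suppose that conditionally independent copies given $\mathcal H$ satisfy $\theta^\top\theta'/p\to0$ in probability. Then
$$\mathbb E\bigl[h\,(e^{ix^\top\theta}-e^{-\|\theta\|^2/2p})\mid\mathcal H,x\bigr]\to0\quad\text{in }L^2 .$$

*Proof.* Let $\eta=\sqrt p\,x$ have cumulant tensors $\kappa_k$. Define symmetric tensor-valued polynomials $A_k$ by
$$\frac{e^{u^\top\eta}}{\mathbb Ee^{u^\top\eta}}=\sum_k\frac{\langle A_k(\eta),u^{\otimes k}\rangle}{k!}.$$
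For $k\ge1$ and a symmetric tensor $T$, this identity gives
$$\mathbb EA_k=0,\qquad\partial_j\langle T,A_k\rangle=k\langle T[e_j],A_{k-1}\rangle,\qquad\mathbb E[\eta_jA_k]=\kappa_{k+1}[e_j].$$
Iterating (B1) yields $\mathbb E\langle T,A_k\rangle^2\le K^k(k!)^2\|T\|_F^2$. By duality, $\|\kappa_{k+1}[e_j]\|_F\le K^{k/2}k!$. Hence $\|\kappa_k\|_F\le C_k\sqrt p$.

Given $\theta$, the $k$-th cumulant of $x^\top\theta$ is $p^{-k/2}\langle\kappa_k,\theta^{\otimes k}\rangle$. Let $\varepsilon$ be its sign and let $\theta''$ be an independent copy of $\theta$. Its expected absolute value is
$$p^{-k/2}\langle\kappa_k,\mathbb E[\varepsilon\theta^{\otimes k}]\rangle\le p^{-k/2}\|\kappa_k\|_F\,(\mathbb E|\theta^\top\theta''|^k)^{1/2}\prec p^{1/2-k/4}.$$
This tends to zero for $k\ge3$. The conditional mean of $x^\top\theta$ is $O_\prec(p^{-1/2})$, and its conditional second moment $\|\theta\|^2/p$ is tight. The method of moments gives
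$$\mathbb E[e^{ix^\top\theta}\mid\theta]-e^{-\|\theta\|^2/2p}\to0\quad\text{in probability}.\tag{8}$$

Now write the squared $L^2$ norm in the lemma using two conditionally independent copies of $(h,\theta)$. Average over $x$ first, and apply (8) to $\theta$, $\theta'$ and $\theta-\theta'$. Up to $o(1)$, the result is at most
$$\mathbb E\bigl|e^{-\|\theta-\theta'\|^2/2p}-e^{-(\|\theta\|^2+\|\theta'\|^2)/2p}\bigr|\to0 .\qquad∎$$

**Step 1: the likelihood ratio.** The ratio $dP_1/dP_0$ is the conditional expectation, given $(z_0,M)$, of the ratio in Theorem 1. It is therefore within $C/A+o(1)$ in $L^1$ of
$$\mathbb E[\Lambda_A(y_0,\bar\Theta^\top x_0+\Delta^\top x_0)\mid z_0,M].$$
Apply Lemma 9 with $h=1$, with $\mathcal H$ generated by $M$, and with $\theta=\Delta u$ for $u\in\mathbb R^2$. By self-averaging, the conditional characteristic function of $\Delta^\top x_0$ approaches that of $N(0,V(M))$. Conditioning also on $y_0$ changes nothing, since $z_0$ is independent of $(\Theta,M)$.

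The conditional second moments are tight, so the bounded-Lipschitz distance between these two laws tends to zero in probability. As $\Lambda_A$ is bounded and Lipschitz uniformly in $y$, this proves (2).

**Step 2: the null law of the statistic.** Apply (3) at $t=0$ to $F=U-x_0^\top\bar\beta$ and to $F=W$. By Lemma 7(c),
$$\tfrac1p\mathbb E[(\hat\beta-\bar\beta)^\top g(\hat\beta)]=\tau s^2+o(1),\qquad\tfrac1p\mathbb E\|g(\hat\beta)\|^2=s^2+o(1).$$
So the Gram matrix in Lemma 7(d) tends to $V_0$ in $L^1$. Put $\Theta^\circ=\bar\Theta-\mathbb E\Theta$. Conditioning on $M$ gives
$$\Theta^{\circ\top}\Theta^\circ/p=V_0-V(M)+o_P(1).$$
In particular, $V\preceq V_0$.

Apply Lemma 9 with trivial $\mathcal H$, with $\theta=\Theta^\circ u$, and with $h=e^{i\operatorname{tr}(EV(M))}$ for a fixed symmetric matrix $E$. Its hypothesis holds because independent delocalized vectors have inner product $O_\prec(\sqrt p)$. Hence the conditional law of $(\Theta^{\circ\top}x_0,V(M))$ given $z_0$ converges weakly, in probability, to the null law of $(S,V)$. Note also that $(\mathbb E\Theta)^\top x_0=(x_0^\top\bar\beta,0)$.

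**Step 3: the likelihood ratio in $\mathcal E$.** Before the shift, $\xi_1-\tau\xi_2$ is independent of $\xi_2\sim N(0,s^2)$. The shift leaves $\xi_1-\tau\xi_2$ unchanged.

If $(u,w)$ is the shifted value of $(\omega+\xi_1,\xi_2)$, the unshifted second coordinate is $w-\psi(y,u)$. Along a line on which $u-\tau w$ is constant, its derivative in $w$ is $1+\tau\ell''(y,u)$. A change of variables shows that the likelihood ratio of $(z,\xi)$ is $\Lambda(y,u,w)$. The likelihood ratio of $\mathcal E$ is therefore $\mathbb E[\Lambda\mid z,V,S]$.

**Step 4: the curves.** The last ratio has mean one and dominates $\bar\Lambda_A(y,(\omega,0)+S;V)$. By (2) and Step 2, the latter has mean at least $1-C/A-o(1)$. The two are thus within $C/A+o(1)$ in $L^1$.

The functions $\min(\bar\Lambda_A,r)$ are bounded and equicontinuous in $(S,V)$, uniformly in $z$ and $r$. By (2) and Step 2, the expectations in (1) for the two experiments differ by at most $C/A+o(1)$, uniformly in $r$. Let $n\to\infty$ and then $A\to\infty$. ∎

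## Appendix E: Proofs of Theorem 3 and Corollary 4

**Step 1: the weights are Gaussian up to $o(p)$ nats.** Here $g(\beta)=J_*^{-1}(\beta-\bar\beta)$, and the eigenvalues of $J_*$ and $\Omega$ are bounded above and below. Let $\pi$ be the density of $\tilde\beta=\hat\beta+\sigma Z$, and put
$$r=\nabla\log(\pi/\gamma)(\tilde\beta)=\Omega^{-1}(\tilde\beta-\bar\beta)-\sigma^{-1}\mathbb E[Z\mid\tilde\beta].$$
For $|f|\le1$, we have $\nabla f_\sigma(\hat\beta)=\sigma^{-1}\mathbb E_Z[Zf(z_0,\tilde\beta)]$. Using $J_*^{-1}\Omega=s^2J_*+\sigma^2J_*^{-1}$, we obtain the exact identity
$$\mathbb E[f(z_0,\tilde\beta)\,x_0^\top J_*^{-1}\Omega r]=\mathbb E[W(\hat\beta)f_\sigma(\hat\beta)]-s^2\,\mathbb E[x_0^\top J_*\nabla f_\sigma(\hat\beta)].$$
By the last claim of Lemma 8, the right side is $O_\prec(\sigma^{-3}p^{-1/4})$.

Take $f=\operatorname{sign}(x_0^\top J_*^{-1}\Omega r)$. Comparing second and fourth moments gives $\mathbb E|x_0^\top u|\ge\|u\|/(C\sqrt p)$ for fixed $u$. Hence $\mathbb E\|r\|\prec\sigma^{-3}p^{1/4}$. Also $r\prec\sqrt p/\sigma$, so Hölder's inequality gives $\mathbb E\|r\|^2\prec\sigma^{-4}p^{3/4}$. Since $\sigma\ge n^{-1/20}$, the Gaussian log-Sobolev inequality yields
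$$\mathrm{KL}(\pi\|\gamma)=o(p).\tag{9}$$

**Step 2: the posteriors are close.** Let $\pi_M$ be the true posterior of $\tilde\beta$. Regularity and the chain rule for relative entropy give
$$\mathbb EW_2^2(\pi_M,\gamma_M)\le C\,\mathbb E\,\mathrm{KL}(\pi_M\|\gamma_M)\le C\,\mathrm{KL}(\pi\|\gamma)=o(p).$$
Since $\sigma\to0$, we can couple $\hat\beta$ with a vector $\beta^\gamma$ whose law given $M$ is $\gamma_M$, so that $\mathbb E\|\hat\beta-\beta^\gamma\|^2=o(p)$. Put $\varepsilon=\beta^\gamma-\mu_M$. Up to errors of $o(\sqrt p)$ in $L^2$,
$$\bar\Theta=[\mu_M,g(\mu_M)],\qquad\Delta=[\varepsilon,J_*^{-1}\varepsilon].$$

**Step 3: self-averaging.** The transport inequality implies a Poincaré inequality for $\gamma_M$ with a bounded constant (Otto and Villani, 2000). Let $A\in\{I,J_*^{-1},J_*^{-2}\}$, and let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$. Then
$$\operatorname{Var}(\varepsilon^\top A\varepsilon\mid M)\le Cp,\qquad\mathbb E[(\varepsilon^\top A\varepsilon')^2\mid M]\le Cp .$$
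Together with Step 2, this proves self-averaging and the formula for $V(M)$. Replacing $\bar\Theta$ by $[\mu_M,g(\mu_M)]$ changes $\bar\Theta^\top x_0$ by $o(1)$ in $L^2$. Theorem 3 follows. ∎

**Proof of Corollary 4.** Apply Theorem 3 to the empty release, for which $V(M)\to V_0$. This gives $\tau=(\lambda+a)^{-1}+o(1)$ and shows that $v$, $v_n$ and $\tau^2s^2$ have the same limit. Thus $V_0=s^2(\tau,1)^\top(\tau,1)$. For the given release, $V=(1-\rho)V_0$. Substituting into Definition 3 gives the scalar experiment.

For Gaussian noise and for score queries, $\operatorname{tr}\Sigma_M$ is deterministic and equals the stated value. For signs and pruning, under the prior $\gamma$ it is a sum of $p$ independent variables in $[0,v_n]$, whose mean gives the entry in the table. By Hoeffding's inequality, a deviation of $\epsilon p$ has probability at most $2e^{-c\epsilon^2p}$ under $\gamma$. By (9) and the entropy inequality, its true probability is $O((\mathrm{KL}(\pi\|\gamma)+1)/(\epsilon^2p))=o(1)$. ∎
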